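# Empirical likelihood confidence intervals for local polynomial smoothers with an arbitrary design

Claude

*Autonomous unpublished manuscript*

## Summary

Confidence intervals for a regression function are studied without regularity conditions on the design. The errors are independent and have comparable variances, bounded fourth moments and a smooth component. At any point where the local fit is identified, we take the unbiased weights of least sum of squares to which no observation contributes more than a fraction $1/M$. The resulting empirical likelihood interval has coverage error $O(1/M)$, apart from a squared bias term. No confidence set with this guarantee that uses the same observations can be appreciably shorter in the minimax sense, up to changing $M$ by a factor depending on the dimension $D$ of the fit. Near an irregular boundary this length can be of larger order than that of the least squares interval. Nevertheless, for every design of $N$ points and $M\le N/(4D)$, the average norm of the weights over the design points is at most $(D/N)^{1/2}$, the least squares value for a balanced design; the constant 4 is sharp. The familiar order of coverage error follows at every point of the support for any absolutely continuous design, and on average for singular designs.

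*Some key words:* Boundary; Coverage error; Edgeworth expansion; Empirical likelihood; Leverage; Lewis weights; Minimax length; Nonparametric regression.

## 1. Introduction

Suppose that $Y_i=m(X_i)+\varepsilon_i$, where the errors are independent with mean zero but need not be identically distributed, and that a confidence interval for $m(x)$ is to be based on a local polynomial fit.

Chen & Qin (2000) showed that the adaptation of the local linear smoother to a boundary can be carried over to inference. For a smooth positive design density on a half-line, their empirical likelihood interval has the same order of coverage error at the endpoint as in the interior. Calonico, Cattaneo & Farrell (2022) found the best such orders among Wald intervals, for a scalar covariate with a continuous density bounded away from zero and a response with more than eight moments. In several dimensions a boundary may have cusps, and the design may lie near a set of lower dimension. A few observations can then dominate the fit, however many the smoothing window contains.

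In this paper we ask what coverage accuracy costs when the design is arbitrary. The answer is given by the value $V_M(x)$ of a convex programme. Under the error conditions of § 2, and apart from bias, Theorem 1 gives an interval with coverage error $O(1/M)$ and length essentially $2zV_M(x)$ error standard deviations, $z$ being the normal quantile. Theorem 2 gives a lower bound for all confidence sets based on the same observations, including nonlinear and randomised ones. It has the same constant $2z$, with $M$ changed by a factor proportional to the dimension $D$ of the fit. Theorem 3 bounds the average of $V_M$ sharply over all designs. It also shows that, in any linear model with $N$ observations, $D/N\to0$ suffices for asymptotically exact intervals at every design point, with average length asymptotically no greater than in a balanced design. Theorem 4 treats random designs.

Asymptotic normality of all least squares fitted values requires the largest leverage to tend to zero (Huber, 1973). The residual bootstrap avoids this requirement to first order, but for identically distributed errors (Bickel & Freedman, 1983). Derumigny, Girard & Guyonvarch (2025) obtain efficient intervals with finite-sample validity under moment bounds on the design. Bounding the weights is an old idea (Krasker & Welsch, 1982), used to secure Lindeberg's condition by Javanmard & Montanari (2014) and Armstrong, Kolesár & Kwon (2026). Our contribution is to show that the resulting length is unavoidable, that it buys second-order accuracy, and that its average is controlled for every design. The lower bound combines the one-dimensional subproblems used for normal errors by Donoho (1994) and Armstrong & Kolesár (2018) with the rare outliers of Bahadur & Savage (1956). The average bound uses the change of density of Lewis (1978).

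The intervals are defined in § 2 and their coverage is studied in § 3. The lower bound is in § 4, the average bound in § 5, and random designs are treated in § 6.

## 2. Empirical likelihood confidence intervals

Until § 6, $X_1,\ldots,X_N$ are fixed points, to be thought of as those in the smoothing window. Let $\mathcal P$ be a $D$-dimensional linear space of functions containing the constants, for example the polynomials of a given degree. Let $\hat P\in\mathcal P$ be a least squares fit and $H$ its hat matrix, so that $\sum H_{ii}\le D$. We write $\|\cdot\|$ for the Euclidean norm, $|I|$ for the Lebesgue measure of a set $I$, and $\Phi$ and $\phi$ for the standard normal distribution and density functions. The nominal level is $\alpha\in(0,1)$, and $z=\Phi^{-1}\{(1+\alpha)/2\}$.

The unbiased weights at $x$ form the affine set
$$\mathcal W(x)=\Big\{w\in\mathbb R^N:\sum w_iP(X_i)=P(x)\ \text{for all }P\in\mathcal P\Big\}.$$
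We call $x$ estimable if this set is nonempty, as it is at every design point. For $w\in\mathcal W(x)$ put
$$\delta(w)=\|w\|_\infty^2/\|w\|^2,\qquad \rho(w)=\sum H_{ii}w_i^2/\|w\|^2\le D\,\delta(w),$$
and call $w$ $M$-flat if $\delta(w)\le1/M$. For $M>0$ define
$$\|w\|_{[M]}=\max\big(\|w\|,\,M^{1/2}\|w\|_\infty\big),\qquad V_M(x)=\min_{w\in\mathcal W(x)}\|w\|_{[M]}.\tag{1}$$
Thus $V_1(x)$ is the norm of the least squares weights, and $V_M\le V_{M'}\le(M'/M)^{1/2}V_M$ for $M\le M'$. Flatness is not a convex constraint, but (1) gives its exact cost.

**LEMMA 1.** *If $x$ is estimable and $1\le M\le\max(1,N-D)$, the least value of $\|w\|$ over $M$-flat $w\in\mathcal W(x)$ is $V_M(x)$.*

*Proof.* An $M$-flat vector has $\|w\|=\|w\|_{[M]}\ge V_M$. The case $M=1$ is trivial. Otherwise consider the polytope $\Pi=\{w\in\mathcal W(x):\|w\|_\infty\le M^{-1/2}V_M\}$. It contains a point of norm at most $V_M$. At a vertex, at least $N-D\ge M$ coordinates equal $\pm M^{-1/2}V_M$, so the norm there is at least $V_M$. Some point of the segment joining the two has norm $V_M$, and it is $M$-flat. □

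If the least squares weights are $M$-flat, they are the solution. In general, by the Kuhn–Tucker conditions, the point of $\Pi$ nearest the origin consists of the values of an element of $\mathcal P$, clipped at $\pm M^{-1/2}V_M$. If its norm is below $V_M$, the construction deliberately spreads the weights further.

Given nonrandom $w\in\mathcal W(x)$, form the pseudo-values
$$Z_i=\hat P(x)+Nw_i\{Y_i-\hat P(X_i)\},$$
whose mean is $\sum w_iY_i$. For least squares weights they are those of Hinkley (1977); see Jing, Yuan & Zhou (2009) for empirical likelihood based on pseudo-values. The log ratio of Owen (1988), with its usual dual form, is
$$l(\theta)=-2\log\sup\Big\{\prod Np_i:\sum p_iZ_i=\theta\Big\}=2\sup_\lambda\sum\log\{1+\lambda(Z_i-\theta)\}.\tag{2}$$
Here $p$ ranges over probability vectors, and $\lambda$ over values for which the logarithms exist. Let $I_\alpha(w)=\{\theta:l(\theta)\le z^2\}$, and write $I_{\alpha,M}$ when $w$ is given by Lemma 1.

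With $\sigma_i^2=E\varepsilon_i^2$, we assume the following for some $\sigma>0$, $\kappa\ge1$ and $\chi>0$, none of which need be known:

(i) the $\varepsilon_i$ are independent with mean zero, $\sigma_i\ge\sigma$ and $E\varepsilon_i^4\le\kappa\sigma^2\sigma_i^2<\infty$;

(ii) for each $i$ there is an interval $J_i$ of unit length such that $\mathrm{pr}(\varepsilon_i/\sigma\in A)\ge\chi|A\cap J_i|$ for all Borel sets $A$.

Condition (i) implies $\sigma_i^2\le\kappa\sigma^2$; when all $\sigma_i=\sigma$ it bounds the kurtosis by $\kappa$. Condition (ii) excludes lattice effects, which an arbitrary design need not smooth out.

Let $\bar\sigma$ be the least number not below $\sigma$ for which $\sum(\sigma_i^2-\bar\sigma^2)_+\le\kappa\sigma^2$. In particular $\bar\sigma\le\max\sigma_i$. Bias is measured by
$$B^2=\sigma^{-2}\min\Big[\sum\{m(X_i)-P(X_i)\}^2:P\in\mathcal P,\ P(x)=m(x)\Big].$$

## 3. Coverage accuracy

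**THEOREM 1.** *Assume* (i) *and* (ii)*, let $w\in\mathcal W(x)$, and put $\eta=\kappa\{\delta(w)+\rho(w)\}+B^2$. There is a constant $C$, depending only on $\alpha$ and $\chi$, such that*
$$|\mathrm{pr}\{m(x)\in I_\alpha(w)\}-\alpha|\le C\eta\tag{3}$$
*and, if $\eta\le1$,*
$$E|I_\alpha(w)|\le2z\bar\sigma\|w\|(1+C\eta^{1/4}).\tag{4}$$
*For $I_{\alpha,M}$ we have $\|w\|=V_M(x)$ and $\eta\le2\kappa D/M+B^2$.*

We use three standard facts about a random variable $W$ with characteristic function $\varphi$ (Petrov, 1995), in which $C$ is absolute. The first two are
$$|\varphi(t)|^2\le\exp\{-t^2\,\mathrm{var}(W)+\tfrac43|t|^3E|W-EW|^3\},\tag{5}$$
$$\sup_y\mathrm{pr}(|W-y|\le u)\le Cu\int_{|t|\le1/u}|\varphi(t)|\,dt\qquad(u>0).\tag{6}$$
The third is Esseen's smoothing inequality: if $g$ is bounded and integrable, with integral one and Fourier transform $\hat g$, then for $T>0$
$$\sup_y\Big|\mathrm{pr}(W\le y)-\int_{-\infty}^yg\Big|\le C\int_{|t|\le T}\frac{|\varphi(t)-\hat g(t)|}{|t|}\,dt+\frac{C\sup|g|}{T}.\tag{7}$$

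*Proof of Theorem* 1. Take $\sigma=1$. All constants depend only on $\alpha$ and $\chi$. In proving (3) we may suppose that $\eta$ is smaller than any given such constant.

*Step 1: representation.* Let $v=\sum w_i^2\sigma_i^2$, $a=v^{-1/2}w$, $U_i=a_i\varepsilon_i$ and $\eta_1=\kappa\|a\|_\infty^2$. Then $\|a\|\le1$, $N^{-1}\le\delta$, $\eta_1=\kappa\delta\|a\|^2\le\eta$ and
$$\sum EU_i^2=1,\quad\max EU_i^2\le\eta_1,\quad\sum EU_i^4\le\eta_1,\quad\sum E|U_i|^3\le\eta_1^{1/2}.\tag{8}$$
Write $m(X_i)=P(X_i)+r_i$ with $P(x)=m(x)$ and $\|r\|=B$, and put $\hat U_i=\{Z_i-m(x)\}/(Nv^{1/2})$. Since $\hat P(x)-m(x)=w^{\mathsf T}H(r+\varepsilon)$, we have $\hat U=U+d$, where
$$d=d^0-G\varepsilon,\qquad G=(\mathrm{Id}-N^{-1}\mathbf 1\mathbf 1^{\mathsf T})\,\mathrm{diag}(a)H,\qquad d^0=\mathrm{diag}(a)r-Gr.$$
As $\mathbf 1^{\mathsf T}G=0$, the sum $b=\sum d_i=a^{\mathsf T}r$ is nonrandom, and $b^2\le\eta$.

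Next, $U^{\mathsf T}d=\varepsilon^{\mathsf T}\mathrm{diag}(a)d^0-\varepsilon^{\mathsf T}Q\varepsilon$ with $Q=\mathrm{diag}(a)G$, and
$$\|d^0\|^2\le4\delta B^2,\quad\sum G_{ij}^2\le\rho,\quad\sum Q_{ij}^2\le\delta\rho,\quad\sum|Q_{ii}|\le\rho+\delta.$$
The last bound uses $G_{ii}=a_iH_{ii}-(Ha)_i/N$. Since $\sigma_i^2\le\kappa$ and $E\varepsilon_i^4\le\kappa^2$, the quadratic form has mean at most $\kappa(\rho+\delta)$ in absolute value and variance at most $2\kappa^2\delta\rho$. Hence
$$\|d^0\|^2+E\|G\varepsilon\|^2+E|\varepsilon^{\mathsf T}\mathrm{diag}(a)d^0|+E|\varepsilon^{\mathsf T}Q\varepsilon|\le C\eta.\tag{9}$$
The same bound holds if any entries of $d^0$, $G$ or $Q$ are replaced by zero. By (8) and (9), the variable
$$\Delta=\Big(\sum U_i^2-1\Big)^2+\sum U_i^4+\|d\|^2+|U^{\mathsf T}d|$$
satisfies $E\Delta\le C\eta$.

*Step 2: reduction to sums of independent variables.* Let $f(\lambda)=\sum\log(1+\lambda\hat U_i)$. By (2), the interval misses $m(x)$ exactly on the union of the events $A_\pm=\{\sup_{\pm\lambda>0}f(\lambda)>z^2/2\}$. These are disjoint because $f$ is concave and $f(0)=0$.

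Suppose that $\Delta\le c_0$, a small constant. Then all $U_i$ and $d_i$ are small, $\sum\hat U_i^2=1+O(\Delta^{1/2})$, $\sum|\hat U_i|^3=O(\Delta^{1/2})$, and $f''\le-1/2$ on $[0,2z]$. Put $u=z^2/2-f(z)$ and $F(\lambda)=f(\lambda)+u\lambda/z$. Then $F(z)=z^2/2$ and
$$F'(z)=\frac z2-\frac1z\sum\Big\{\log(1+z\hat U_i)-\frac{z\hat U_i}{1+z\hat U_i}\Big\}=O(\Delta^{1/2}).$$
On $[0,2z]$ we have $F(\lambda)-z^2/2\le F'(z)(\lambda-z)-(\lambda-z)^2/4$. By this and concavity, for $\lambda>0$ we have $F(\lambda)<z^2/2$ unless $|\lambda-z|<z/2$, and always $F(\lambda)\le z^2/2+F'(z)^2$.

If $u<0$ then $A_+$ occurs. If $u\ge0$ and $A_+$ occurs, then $F(\lambda)\ge f(\lambda)>z^2/2$ for some $\lambda>0$. This $\lambda$ exceeds $z/2$, so $u\le2F'(z)^2=O(\Delta)$. Thus $A_+$ agrees with $\{f(z)>z^2/2\}$ unless $|f(z)-z^2/2|\le C\Delta$. The same argument applies to $A_-$ and $f(-z)$.

Define $\psi(y)=\log(1+y)$ for $|y|\le1/2$ and $\psi(y)=y$ otherwise, and let $S_\pm=\sum\psi(\pm zU_i)$. Expanding in $d_i$, and using $U_i^2|d_i|\le U_i^4+d_i^2$, gives
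$$f(\pm z)=S_\pm\pm zb-z^2U^{\mathsf T}d+O\Big(\sum U_i^4+\|d\|^2\Big)=S_\pm\pm zb+O(\Delta).$$
With $t_\pm=z^2/2\mp zb$, and since $\mathrm{pr}(\Delta>c_0)\le C\eta$,
$$|\mathrm{pr}(A_\pm)-\mathrm{pr}(S_\pm>t_\pm)|\le C\eta+\mathrm{pr}(|S_\pm-t_\pm|\le C\Delta).\tag{10}$$
We treat the upper sign; the lower follows on replacing $U$ and $b$ by $-U$ and $-b$.

*Step 3: characteristic functions.* Call a set $K$ of indices large if $\sum_KEU_i^2\ge1/4$ and $\sum_Ka_i^2\ge\|a\|^2/4$. For large $K$, the characteristic function $\varphi_K$ of $\sum_K\psi(zU_i)$ satisfies
$$|\varphi_K(t)|\le\exp\{-c\min(t^2,\eta^{-1})\}\qquad(t\in\mathbb R).\tag{11}$$
Indeed, the sum has variance $z^2\sum_KEU_i^2+O(\eta^{1/2})$, so (5) and (8) give (11) for $t^2\le c_1/\eta_1$, with $c_1$ a small constant.

For larger $t$ we use (ii). As $\sigma_i^2\le\kappa$, all points of $J_i$ lie within $1+(\kappa/\chi)^{1/2}$ of zero, so $|za_iy|\le1/2$ for $y\in J_i$. If $a_i\ne0$, the map $y\mapsto\psi(za_iy)/(za_i)$ has derivative in $[2/3,2]$ on $J_i$. The law of $\psi(zU_i)/(za_i)$ therefore contains, with weight $\chi/3$, a uniform law on an interval of length $2/3$. The $i$th factor of $\varphi_K(t)$ thus has modulus at most $1-c\min(1,t^2a_i^2)$. For $t^2>c_1/\eta_1$,
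$$\sum_K\min(1,t^2a_i^2)\ge\tfrac14\min(t^2\|a\|^2,\delta^{-1})\ge c/(\kappa\delta)\ge c/\eta,$$
which proves (11). By (6), for large $K$ and $u\ge0$,
$$\sup_y\mathrm{pr}\Big\{\Big|\sum_K\psi(zU_i)-y\Big|\le u\Big\}\le C(u+\eta).\tag{12}$$

*Step 4: the remainder.* No index contributes more than a fraction $\eta$ to either $\sum EU_i^2$ or $\sum a_i^2$. Random allocation and Chebyshev's inequality therefore show that the indices can be partitioned into three large sets.

Split $\varepsilon$ accordingly into three vectors and insert this decomposition into each term of $\Delta$, writing $\sum U_i^2-1=\sum(U_i^2-EU_i^2)$. Then $\Delta$ is at most a sum of a bounded number of nonnegative variables $\Delta_k$, each depending on at most two of the sets. By (8), (9) and the sentence following (9), each has mean $O(\eta)$. Conditioning on those two sets and applying (12) to the third gives
$$\mathrm{pr}(|S_+-t_+|\le C\Delta)\le\sum_k\mathrm{pr}(|S_+-t_+|\le C'\Delta_k)=O(\eta).\tag{13}$$

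*Step 5: the Edgeworth expansion.* Let $\gamma=\sum EU_i^3=O(\eta^{1/2})$. For all real $y$,
$$\psi(y)=y-\tfrac12y^2+\tfrac13y^3+O(y^4),\quad\psi^2(y)=y^2-y^3+O(y^4),\quad\psi^3(y)=y^3+O(y^4).$$
Also $|\psi(y)|\le2|y|$ and $E\psi(zU_i)=O(EU_i^2)$. The first three cumulants of $S_+$ are therefore
$$k_1=-\tfrac12z^2+\tfrac13z^3\gamma+O(\eta),\quad k_2=z^2-z^3\gamma+O(\eta),\quad k_3=z^3\gamma+O(\eta),$$
and the fourth central moments of its summands add to $O(\eta)$.

Let $\varphi$ be the characteristic function of $(S_+-k_1)/k_2^{1/2}$, and let $k=k_3k_2^{-3/2}=\gamma+O(\eta)$. For $|t|\le\eta^{-1/4}$, expanding each factor gives $\log\varphi(t)=-t^2/2-\mathrm ikt^3/6+O(\eta t^4)$, so that
$$|\varphi(t)-e^{-t^2/2}(1-\mathrm ikt^3/6)|\le C\eta(t^4+t^6)e^{-t^2/2}.$$
For $\eta^{-1/4}<|t|\le\eta^{-1}$ use (11) with all indices. Then (7), with $T=\eta^{-1}$, yields
$$\mathrm{pr}(S_+>t_+)=1-\Phi(y)+\tfrac16\gamma(y^2-1)\phi(y)+O(\eta),$$
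where $y=(t_+-k_1)/k_2^{1/2}=z-b+z^2\gamma/6+O(\eta)$. Combining this with (10) and (13), and doing the same for the lower sign, we obtain
$$\mathrm{pr}(A_\pm)=1-\Phi(z)\pm(b-\gamma/6)\phi(z)+O(\eta).$$
Adding the two probabilities proves (3).

*Step 6: length.* Let $e_i=w_i\{Y_i-\hat P(X_i)\}$. If $e=0$ the interval is a point, so suppose otherwise. Each $\theta\in I_\alpha(w)$ has the form $\bar Z+\sum y_ie_i$, where $y_i=Np_i-1$ and $\sum\{y_i-\log(1+y_i)\}\le z^2/2$. For $y>-1$ and $|u|<1$, the inequality $\log\{(1+y)(1-u)\}\le y-u-yu$ implies
$$yu\le y-\log(1+y)+u^2/\{2(1-|u|)\}.$$
Take $u=\pm\lambda e_i$ with $\lambda^{-1}=\|e\|_\infty+\|e\|/z$, and sum over $i$. This gives
$$|I_\alpha(w)|\le2z\|e\|+z^2\|e\|_\infty.\tag{14}$$

Now $e=\mathrm{diag}(w)(\mathrm{Id}-H)(r+\varepsilon)$. The squared column norms of $\mathrm{diag}(w)(\mathrm{Id}-H)$ are at most $\|w\|_\infty^2$ and add to at most $\|w\|^2$. By the definition of $\bar\sigma$,
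$$E\|e\|^2\le\bar\sigma^2\|w\|^2\{1+\delta(\kappa+B^2)\},\tag{15}$$
and likewise $v\le\bar\sigma^2\|w\|^2(1+\kappa\delta)$. Finally, treating $\varepsilon$, $H\varepsilon$ and $r$ separately,
$$E\|e\|_\infty\le v^{1/2}\Big(\sum EU_i^4\Big)^{1/4}+\|w\|\{(\kappa\rho)^{1/2}+\delta^{1/2}B\}.$$
Together with (8), these bounds give (4). □

*Remark* 1. For a local linear smoother with bandwidth $h$ and a regular univariate design of $n$ points, $\eta$ is of order $(nh)^{-1}+nh^5$. The additional term of order $h^2$ in Chen & Qin (2000) is absent because the pseudo-values use residuals. Only four moments are needed, but the errors must satisfy (ii). We do not consider Bartlett correction.

## 4. The shortest possible length

Let $\mathcal E(\kappa)$ be the family of error laws that satisfy (i) and (ii) with $\sigma=1$ and $\chi=1/4$, and for which $\sum(\sigma_i^2-1)\le\kappa$. Thus $\bar\sigma=1$, and the standard normal law belongs to the family when $\kappa\ge3$. A confidence set may be any jointly measurable, possibly randomised, function of $Y_1,\ldots,Y_N$, and may depend on the design and on $\kappa$.

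**THEOREM 2.** *For each $\tau\in(0,1)$ there is $c>0$, depending only on $\alpha$ and $\tau$, with the following property. Let $x$ be estimable and $\kappa\ge1/c$. Suppose that $I$ covers $m(x)$ with probability at least $\alpha-c$ for every $m\in\mathcal P$ and every error law in $\mathcal E(\kappa)$. Then*
$$\sup_{m\in\mathcal P,\ \mathcal E(\kappa)}E|I|\ge(1-\tau)\,2z\,V_{c\kappa}(x).\tag{16}$$
*Moreover, for standard normal errors and every $m\in\mathcal P$, with $z_1=\Phi^{-1}(\alpha)$,*
$$E|I|\ge(1-\tau)\,2\{\alpha z_1+\phi(z_1)\}\,V_{c\kappa}(x).\tag{17}$$

*Proof.* Put $M=c\kappa$ and $V=V_M(x)$. By the Hahn–Banach theorem there is a vector $f$, in the unit ball of the norm dual to $\|\cdot\|_{[M]}$, such that $f^{\mathsf T}w=V$ throughout $\mathcal W(x)$. Since this functional is constant on $\mathcal W(x)$, we have $f_i=P(X_i)$ for some $P\in\mathcal P$, and then $P(x)=V$. The dual ball is the convex hull of the Euclidean unit ball and the $\ell_1$ ball of radius $M^{1/2}$. Hence
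$$P(X_i)=a_i+b_i,\qquad\|a\|\le1,\qquad\|b\|_1\le M^{1/2}.$$

We conceal $b$ in the errors. Fix $T>1$. Take $c\le1/12$ so small that $q=T(2c)^{1/2}\le1/4$, and let $K=(\kappa-6)^{1/2}$, so that $TM^{1/2}\le qK$. For $|t|\le T$ let $\varepsilon_i=\xi_i+\zeta_i$, where all terms are independent, $\xi_i$ is standard normal, and
$$\zeta_i=\begin{cases}-tb_i&\text{with probability }K/(K+|tb_i|),\\ K\,\mathrm{sgn}(tb_i)&\text{otherwise.}\end{cases}$$
Then $E\zeta_i=0$, $|\zeta_i|\le K$, $\sum E\zeta_i^2=K|t|\,\|b\|_1\le\kappa$ and $\mathrm{pr}(\zeta\ne-tb)\le q$. Also $E\varepsilon_i^4\le3+(6+K^2)E\zeta_i^2\le\kappa\sigma_i^2$, and $\varepsilon_i$ has density at least $\frac34\phi(\frac12)>\frac14$ on a unit interval. This law therefore belongs to $\mathcal E(\kappa)$.

Take $m=tP$. On the event $\zeta=-tb$ the data are $ta+\xi$. Consequently, for data distributed as $N(ta,\mathrm{Id})$, the set $I/V$ covers $t$ with probability at least $\alpha'=\alpha-c-q$. Its expected measure is at most $S/\{(1-q)V\}$, where $S$ is the left side of (16).

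Such data can be generated from a single $y\sim N(t,1)$ as $ya+N(0,\mathrm{Id}-aa^{\mathsf T})$. Let $\pi(t,y)$ be the conditional probability, given $y$, that $t\in I/V$, and let $g(y)=\int\pi(t,y)\,dt$. Integrate the inequality
$$\pi(t,y)\phi(y-t)\le\phi(z)\pi(t,y)+\{\phi(y-t)-\phi(z)\}_+$$
over $|t|\le T$ and $|y|\le T-T^{1/2}$. With an $o(T)$ term depending only on $T$, we get
$$2T\alpha'-o(T)\le\phi(z)\int_{|y|\le T-T^{1/2}}g(y)\,dy+2T\{\alpha-2z\phi(z)\}.$$
On the other hand,
$$\{2\Phi(T^{1/2})-1\}\int_{|y|\le T-T^{1/2}}g(y)\,dy\le\int_{-T}^T\!\int g(y)\phi(y-t)\,dy\,dt\le\frac{2TS}{(1-q)V}.$$
Choosing $T$ large and then $c$ small proves (16).

For (17), use the same errors with regression function $m+tP$. When the data have law $N(m+ta,\mathrm{Id})$, the set $I$ contains $m(x)+tV$ with probability at least $\alpha'$. By the Neyman–Pearson lemma it does so under $N(m,\mathrm{Id})$ with probability at least $\Phi\{\Phi^{-1}(\alpha')-|t|\}$. As in Pratt (1961), integrate over $|t|\le T$. Since $\int_{\mathbb R}\Phi(z_1-|t|)\,dt=2\{\alpha z_1+\phi(z_1)\}$, taking $T$ large and $c$ small completes the proof. □

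Let $L_\kappa(x)$ be the infimum of the left side of (16) over all sets with coverage at least $\alpha$ for every $m\in\mathcal P$ and every law in $\mathcal E(\kappa)$.

**COROLLARY 1.** *For each $\tau\in(0,1)$ there are $c,C_0>0$, depending only on $\alpha$ and $\tau$, such that for every design, every estimable $x$ and $1/c\le\kappa\le(N-D)/(C_0D)$,*
$$(1-\tau)\,2z\,V_{c\kappa}(x)\le L_\kappa(x)\le(1+\tau)\,2z\,V_{C_0D\kappa}(x).$$

*Proof.* The lower bound is (16). For the upper bound, choose $\alpha_1>\alpha$ whose normal quantile is $(1+\tau/2)z$. Apply Theorem 1 to $I_{\alpha_1,M}$ with $M=C_0D\kappa$ and $C_0$ large. □

*Remark* 2. The two bounds differ by at most a constant multiple of $D^{1/2}$, and their ratio is near one whenever $V_{C_0D\kappa}/V_{c\kappa}$ is. We have not determined the best dependence on $D$ at an individual point. For $\alpha=0.95$ the constant in (17) is $0.85\times2z$, so little can be gained even when the errors happen to be normal.

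*Remark* 3. Suppose that a set has coverage at least $\alpha-\kappa/M$ over $\mathcal P$ and $\mathcal E(\kappa)$ for every $\kappa$, which is the kind of guarantee given by (3). If $M\ge c^{-2}$, taking $\kappa=cM$ gives (16) and (17) with $V_{c^2M}(x)$. Thus $V_M(x)$ measures the cost in length of coverage accuracy $1/M$.

*Example* 1. Fit a straight line to $(N-1)/2$ points at each of $\pm N^{-1/2}$ and one point at 1, and let $x=N^{-1/2}$. Then $NV_1^2\to3/2$. Applying unbiasedness to $P(u)=u+N^{-1/2}$ gives
$$2N^{-1/2}\le(2^{1/2}+2M^{-1/2})V_M.$$
Averaging the responses at $x$ gives $V_M^2\le2/(N-1)$ for $M\le(N-1)/2$. Hence $NV_M^2\to2$ as $M\to\infty$ in this range, and similarly at $-N^{-1/2}$. If $\kappa\to\infty$ and $\kappa=o(N)$, then at all design points but one the minimax length is asymptotically $(4/3)^{1/2}$ times that of the normal-theory interval.

*Example* 2. Draw $n$ points uniformly from the union of the planar cusps $\{0<u<1,\ |v|<u^2\}$ and $\{0<v<1,\ |u|<v^3\}$. Fit a plane in the disc of radius $h$ about $x=(0,h^{3/2})$, where $h\to0$ and $nh^4\to\infty$. Then $N$ is of order $nh^3$, and a fraction of order $h$ of these points lie in the second cusp.

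The averaged Gram matrix of $(1,u/h,v/h^{3/2})$ converges in probability to a nonsingular block diagonal matrix; the first cusp supplies the first two coordinates and the second cusp the third. So $V_1$ is of order $N^{-1/2}$. However, unbiasedness for $P(u,v)=v$ gives $h^{3/2}\le\|w\|_\infty O_p(Nh^2)$, so $V_M/V_1$ is at least of order $\{M/(hN)\}^{1/2}$. By Remark 3, any interval based on this window with accuracy $1/N$ is longer than the least squares interval by a factor of order at least $h^{-1/2}$. At the endpoint studied by Chen & Qin (2000) there is no such conflict.

## 5. Length averaged over the design

Example 1 shows that least squares can be misleading at nearly every design point, and Example 2 that the cost at a given point can be large. Nevertheless no design is worse on average than a balanced one.

**THEOREM 3.** *Let the design be arbitrary and $0<M\le N/(4D)$.*

(a) *We have*
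$$\frac1N\sum_{j=1}^NV_M(X_j)\le\Big(\frac DN\Big)^{1/2}.\tag{18}$$
*Equality is attained, and 4 cannot be replaced by a smaller absolute constant.*

(b) *If also $M\ge1$, there are $w^{(j)}\in\mathcal W(X_j)$ with $\delta(w^{(j)})+\rho(w^{(j)})\le3/M$ for every $j$, and*
$$\frac1N\sum_{j=1}^N\|w^{(j)}\|\le\Big(\frac DN\Big)^{1/2}\Big(1+\frac{MD}N\Big)^{1/2}.$$

*Proof.* Choose a basis of the restriction of $\mathcal P$ to the design, and let $v_i\in\mathbb R^{D'}$, with $D'\le D$, be its vector of values at $X_i$. The $v_i$ are nonzero and span $\mathbb R^{D'}$.

Following Lewis (1978), minimise $\sum\|Av_i\|-\log|\det A|$ over invertible matrices. The minimum exists because the first term is a norm of $A$. Change basis so that it is attained at the identity, and write $\omega_i=\|v_i\|$ and $u_i=v_i/\omega_i$. Stationarity gives
$$\sum\omega_iu_iu_i^{\mathsf T}=\mathrm{Id},\qquad\sum\omega_i=D'.\tag{19}$$

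Define $W_j\in\mathbb R^N$ by $W_{ji}=\omega_ju_j^{\mathsf T}u_i$. By (19), $\sum_iW_{ji}v_i=v_j$, so $W_j\in\mathcal W(X_j)$. Moreover $\|W_j\|_\infty=W_{jj}=\omega_j$ and $\|W_j\|^2=\omega_j^2s_j$, where $s_j=\sum_i(u_i^{\mathsf T}u_j)^2$. By (19) again, $\sum\omega_js_j=N$. For $s\ge0$ and $s_0\ge4M$,
$$\max(s^{1/2},M^{1/2})\le(s+s_0)/(2s_0^{1/2}).$$
With $s_0=N/D$ this gives
$$\sum_j\|W_j\|_{[M]}=\sum_j\omega_j\max(s_j^{1/2},M^{1/2})\le\frac{N+Ds_0}{2s_0^{1/2}}=(ND)^{1/2},\tag{20}$$
and (18) follows.

For sharpness, take $D$ sites at which $\mathcal P$ interpolates arbitrary values. If each is used $N/D$ times, then for all $M>0$
$$V_M(X_j)=(D/N)^{1/2}\max\{1,(MD/N)^{1/2}\},\tag{21}$$
so (18) is an equality. Next use one site once and the others equally often, with $M=\beta N/D$. At the isolated site $V_M=M^{1/2}$. As $N\to\infty$, the ratio of the two sides of (18) has lower limit at least $\beta^{1/2}/D+(1-1/D)^{1/2}$. For $\beta>1/4$ this exceeds one when $D$ is large.

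For (b), replace $s_j$ by $s_j'=\sum_i(1+MH_{ii})(u_i^{\mathsf T}u_j)^2$, and put $R_j=\omega_j\max\{(s_j')^{1/2},M^{1/2}\}$. Since $\sum\omega_js_j'\le N+MD$, the same argument with $s_0=(N+MD)/D$ gives $\sum R_j\le\{(N+MD)D\}^{1/2}$. Also
$$\|W_j\|\le R_j,\qquad\|W_j\|_\infty\le M^{-1/2}R_j,\qquad\sum_iH_{ii}W_{ji}^2\le R_j^2/M.$$

Hold fixed the coordinates of $W_j$ for which $H_{ii}>1/M$; there are at most $MD$ of them. Vary the others subject to $w\in\mathcal W(X_j)$ and $\|w\|_\infty\le M^{-1/2}R_j$. A vertex of this polytope has at least $N-MD-D\ge M$ coordinates at the bound. As in Lemma 1, the polytope contains a point $w^{(j)}$ of norm $R_j$, and this point is $M$-flat. The fixed coordinates and the free coordinates each contribute at most $1/M$ to $\rho(w^{(j)})$. □

*Remark* 4. Assume (i) and (ii) with fixed $\kappa$ and $\chi$, and let $m\in\mathcal P$. By Theorem 1, the weights in (b) give coverage error $O(1/M)$ at every design point, with a constant free of $D$. If $D/N\to0$ and $M=(N/D)^{1/2}$, coverage tends to $\alpha$ uniformly and the average expected length is at most $2z\bar\sigma(D/N)^{1/2}\{1+o(1)\}$. No condition on the leverages is needed. The choice $M=N/(4D)$ gives coverage error $O(D/N)$ and multiplies the length bound by $(5/4)^{1/2}$. By (21), Theorem 2 and Remark 3, no method valid for all designs can improve the constant $2z$, or obtain accuracy of smaller order than $D/N$ with length of order $(D/N)^{1/2}$.

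## 6. Random designs

Now let $(X_i,Y_i)$, for $i=1,\ldots,n$, be independent and identically distributed, with $X_i$ having an arbitrary law $\mu$ on $\mathbb R^d$. Let $\mathcal P$ consist of the polynomials of degree at most $p$. We assume that (i) and (ii) hold conditionally on the design, with fixed $\sigma$, $\kappa$ and $\chi$, and add one condition:

(iii) for some $L,s>0$ and each $x$ there is $P_x\in\mathcal P$ such that $|m(u)-P_x(u)|\le L\|u-x\|^s$ for all $u$.

For $0<h\le1$, let $N(x)$ be the number of design points in the closed ball of radius $h$ about $x$, and let $\nu(x)=EN(x)$. Let $I(x)$ be the interval $I_{\alpha,M}$ computed from those points, with $M=\max\{1,N(x)/(4D)\}$ and any measurable choice of weights in Lemma 1. If $x$ is not estimable, set $I(x)=\mathbb R$ and interpret $N(x)^{1/2}|I(x)|$ as infinite. Partition $\mathbb R^d$ into a grid of cubes of diameter $h$, and let $J$ be the number having positive $\mu$-measure.

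**THEOREM 4.** *Under* (i)–(iii) *there is a constant $C$, not depending on $\mu$, $n$, $h$ or $x$, for which the following hold.*

(a) *If $\mu$ is absolutely continuous, then at every point $x$ of its support*
$$|\mathrm{pr}\{m(x)\in I(x)\}-\alpha|\le C\{\nu(x)^{-1}+\nu(x)h^{2s}\}.$$

(b) *For every $\mu$,*
$$\int|\mathrm{pr}\{m(x)\in I(x)\}-\alpha|\,d\mu(x)\le C\Big(\frac Jn+h^{2s}\int\nu\,d\mu\Big).$$

(c) *For every $\mu$ and $t>0$, if $X_0$ has law $\mu$ and is independent of the data,*
$$\mathrm{pr}\{N(X_0)^{1/2}|I(X_0)|>t\}\le C(t^{-1}+J/n).$$

*Proof.* Condition on the design and apply Theorem 1, noting that $B^2\le NL^2h^{2s}/\sigma^2$ and $1/M\le8D/(N+1)$. As $N=N(x)$ is binomial, $E(N+1)^{-1}\le1/\nu(x)$. The coverage error is therefore at most
$$C\{\nu(x)^{-1}+\nu(x)h^{2s}\}+q(x),\tag{22}$$
where $q(x)$ is the probability that $x$ is not estimable. If $\mu$ is absolutely continuous, any $D$ design points almost surely determine an element of $\mathcal P$. Then $q(x)\le\mathrm{pr}(N<D)\le D/\nu(x)$, which proves (a).

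Consider next the exchangeable points $X_0,\ldots,X_n$. Let $\Lambda_j$ be the value of $N^{1/2}V_M$ at $X_j$ computed from the other $n$ points, with $\Lambda_j=\infty$ if $X_j$ is not estimable from them. For a cube $Q$, let $n_Q$ be the number of the $n+1$ points in $Q$, and $n_Q^*$ the number within distance $h$ of $Q$. Then $\sum n_Q^*\le C(n+1)$.

Apply the construction of Theorem 3 separately to the points of each occupied cube. By (19), at most $2D$ points of a cube have $\omega_j>1/2$. For each remaining point, the weights $W_{ji}/(1-\omega_j)$, for $i\ne j$, are unbiased at $X_j$ and use only other points of its window. That window contains at most $n_Q^*$ points, so
$$\Lambda_j\le2(n_Q^*)^{1/2}(n_Q^*/n_Q)^{1/2}\|W_j\|_{[n_Q/(4D)]}.$$
By (20), these values add to at most $2D^{1/2}n_Q^*$ over the cube. Summing over cubes and using exchangeability,
$$E\min(1,\Lambda_0/t)\le C/t+2DJ/n.\tag{23}$$

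Letting $t\to\infty$ gives $\int q\,d\mu\le2DJ/n$. Since $\nu(x)\ge n\mu(Q)$ for $x\in Q$, we also have $\int\nu^{-1}d\mu\le J/n$. Now (b) follows from (22).

Finally, $\delta B^2\le4DL^2/\sigma^2$, so (14) and (15) bound the conditional expected length by $CV_M$. Markov's inequality, applied conditionally, and (23) give (c). □

*Remark* 5. Suppose that balls of radius $h$ have $\mu$-measure $O(h^{d_0})$ uniformly and that $J=O(h^{-d_0})$. This holds with $d_0=d$ for any bounded density on any bounded set, and with smaller $d_0$ for many designs on manifolds or fractals. With $h=n^{-1/(s+d_0)}$, the integrated coverage error is $O\{n^{-s/(s+d_0)}\}$ and $|I(X_0)|=O_p\{(nh^{d_0})^{-1/2}\}$. For an absolutely continuous design, the same order of coverage error holds at any individual point where $\nu(x)$ is of order $nh^{d_0}$, including the tip of a cusp. For $d_0=1$ this is the rate $n^{-s/(s+1)}$ of Calonico et al. (2022), and for $s=2$ it is the rate $n^{-2/3}$ of Chen & Qin (2000).

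## References

Armstrong, T. B. & Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* **86**, 655–83.

Armstrong, T. B., Kolesár, M. & Kwon, S. (2026). Bias-aware inference in regularized regression models. arXiv:2012.14823.

Bahadur, R. R. & Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* **27**, 1115–22.

Bickel, P. J. & Freedman, D. A. (1983). Bootstrapping regression models with many parameters. In *A Festschrift for Erich L. Lehmann*, pp. 28–48. Belmont, CA: Wadsworth.

Calonico, S., Cattaneo, M. D. & Farrell, M. H. (2022). Coverage error optimal confidence intervals for local polynomial regression. *Bernoulli* **28**, 2998–3022.

Chen, S. X. & Qin, Y. S. (2000). Empirical likelihood confidence intervals for local linear smoothers. *Biometrika* **87**, 946–53.

Derumigny, A., Girard, L. & Guyonvarch, Y. (2025). Can we have it all? Non-asymptotically valid and asymptotically exact confidence intervals for expectations and linear regressions. arXiv:2507.16776.

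Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22**, 238–70.

Hinkley, D. V. (1977). Jackknifing in unbalanced situations. *Technometrics* **19**, 285–92.

Huber, P. J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo. *Ann. Statist.* **1**, 799–821.

Javanmard, A. & Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* **15**, 2869–909.

Jing, B.-Y., Yuan, J. & Zhou, W. (2009). Jackknife empirical likelihood. *J. Am. Statist. Assoc.* **104**, 1224–32.

Krasker, W. S. & Welsch, R. E. (1982). Efficient bounded-influence regression estimation. *J. Am. Statist. Assoc.* **77**, 595–604.

Lewis, D. R. (1978). Finite dimensional subspaces of $L_p$. *Studia Math.* **63**, 207–12.

Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. *Biometrika* **75**, 237–49.

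Petrov, V. V. (1995). *Limit Theorems of Probability Theory*. Oxford: Clarendon Press.

Pratt, J. W. (1961). Length of confidence intervals. *J. Am. Statist. Assoc.* **56**, 549–67.
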